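# The Price of One-Way Links: Nearly Tight Time Bounds for Broadcast-Based Convex Optimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $m$ agents that minimize the average of their convex functions by asynchronous broadcasts of $B$ bits. Each link delivers a broadcast with probability at least $p$, the same in both directions, and a sender is not told who heard it. Up to logarithmic factors, we determine the time that the best algorithm needs on the worst network with a constant spectral gap. We assume a fixed dimension, a bounded constraint set, exact bounded subgradients, messages of at least logarithmic length, and $m\ge B^2/p^3$. For expected error $\epsilon$ and strong convexity constant $\sigma\ge0$, this time is

$$1+\min\Big\{\frac1{m\epsilon(\epsilon+\sigma)},\ \frac1p\Big\}.$$

Thus, until time $t\approx1/p$, exact subgradients give only the rates of stochastic optimization with $mt$ samples. The lower bound covers all randomized algorithms, even with unlimited memory, a global clock and full knowledge of the network. The matching algorithm uses one distinguished agent and no global clock. If receivers can reply over the same link, polylogarithmic time suffices on the same networks.

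## I. INTRODUCTION

A wireless node can reach many neighbors with one transmission, while collecting their replies is expensive. This led Nedić [16] to replace the bidirectional exchanges of gossip-based optimization [19] by the broadcast scheme of [3], and to let links fail at random. Her algorithm converges with a diminishing stepsize, and has a bounded asymptotic error with a constant one. For bidirectional communication, later methods converge linearly on smooth strongly convex problems, at a rate governed by the spectral gap of the network [22], [21].

In this paper, we ask how much is lost by giving up the replies. The question is sharpest when links are weak but plentiful. The network then mixes quickly, although a given link stays idle for a time of order $1/p$. Can an algorithm exploit the fast mixing, or must it wait for individual links?

We answer this for the worst network with a constant spectral gap, in fixed dimension and for $m\ge B^2/p^3$ (Proposition 3). Up to logarithmic factors in $t$, the optimal error before time $1/p$ is $1/\sqrt{mt}$ for convex functions and $1/(mt)$ for strongly convex functions. At about time $1/p$, high accuracy becomes attainable. The lower bound holds already for scalar averaging on a static, symmetric, known network of diameter two. It comes from duplication. A value reaches an unknown number of receivers, and they cannot compare their lists of senders using few bits.

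Several methods converge exactly in spite of packet losses, including running sums [11], robust push-sum methods [24], [23], and relaxed ADMM [5]. They keep variables for each link, and their guarantees depend on how often individual links deliver. Our lower bound shows that, with short messages, this dependence cannot be removed in the worst case. The method of [15] corrects the weights of the agents by adding $m$ numbers to each message, which is outside our range of $B$. The errors of particular schemes without such corrections are analyzed in [8], [9].

Earlier lower bounds rest on other restrictions. Those of [21] concern first-order methods in high dimension. The impossibility results of [12] concern anonymous deterministic agents, and the aggregation bounds of [14] use directed graphs. The bounds of [2] compare the capacity of a cut with the information that must cross it, which is only logarithmic for a sum of bits. Closest in spirit are [20], [7], where one processor with *bounded memory* computes a Boolean function from inputs sampled with replacement. Our agents have unlimited memory and interact, and we need the dependence on the accuracy.

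The contribution has two parts. The first is a lower bound for arbitrary algorithms, based on a second-order estimate of how the transcript of a protocol changes when one agent is silenced (Lemma 1). It uses the product structure and the information counting of [4], [13], [6]. The additional step is to treat the first-order term separately, so that it cancels across agents; this is what gives the sharp rate. The second part is an asynchronous algorithm that attains the bound. It combines the variance argument of [8], leader-driven rounds as in [1], and cutting planes with accuracy certificates [18], [17].

Section II describes the model and the algorithm, and Section III collects four lemmas. Section IV proves the lower bound. Section V proves the upper bound and combines the two. Section VI lists what remains open.

**Notation.** We write $\|x\|$ for the Euclidean norm and $[x]_1$ for the first coordinate of $x$. For a signed measure on a finite set, $\|\cdot\|_1$ is the sum of the absolute masses. The indicator of an event $G$ is $\chi_G$. Mutual information $\mathsf I$ is measured in nats.

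## II. PROBLEM, ALGORITHM AND ASSUMPTIONS

The agents $V=\{1,\dots,m\}$ are to solve

$$\text{minimize}\quad f(x)=\frac1m\sum_{i=1}^m f_i(x)\qquad\text{subject to}\quad x\in X\subset\mathbb R^n,\tag{1}$$

where only agent $i$ knows $f_i$. The optimal value is $f^*$.

We use the communication model of [16]. The agents have independent Poisson clocks of rate 1, so about $mt$ broadcasts occur by time $t$. At each tick of its clock, agent $i$ broadcasts one of $2^B$ messages; silence counts as a message. Agent $j$ hears it with probability $p_{ij}=p_{ji}$, independently across receivers and broadcasts. We put $p_{ij}=0$ when $\{i,j\}$ is not a link, and define

$$d_j=\sum_ip_{ij},\qquad w_j=1+d_j,\qquad W=\sum_jw_j\le m^2 .$$

A *broadcast algorithm* is any rule for choosing the messages and the outputs in $X$. An agent may use its function, the network, the current time, its tick times, private and shared randomness, and the contents, senders and times of all messages it has heard. The algorithm has *accuracy $\epsilon$ in time $t$* if, for all admissible functions, the output $\hat x^j$ of every agent $j$ at time $t$ satisfies $\mathsf E[f(\hat x^j)]-f^*\le\epsilon$.

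### A. Assumptions

For $z=(z_1,\dots,z_m)$ with scalar or vector entries, let

$$S(z)=\sum_jw_jz_j,\qquad U(z)=\sum_jw_j\Big\|z_j-\frac{S(z)}W\Big\|^2,\qquad D(z)=\sum_{i<j}p_{ij}\|z_i-z_j\|^2 .$$

**Assumption 1:** Every link has $p_{ij}\ge p$. For some $\lambda\in(0,1]$, we have $D(z)\ge\lambda U(z)$ for all $z$.

Thus $\lambda$ is a lower bound on the spectral gap of the random walk that moves from $j$ to $i$ with probability $p_{ij}/w_j$ and otherwise stays.

**Assumption 2:** The set $X$ is compact and convex, with nonempty interior and diameter at most 1. Each $f_i$ is convex on an open set containing $X$, with subgradients $\nabla f_i$ of norm at most 1 on $X$. For a given $\sigma\in[0,1]$, the function $f-\frac\sigma2\|\cdot\|^2$ is convex on $X$.

The unit bounds only fix the scale. Subgradients are exact, so our lower bounds also hold when they have stochastic errors. We write

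$$\psi(\delta)=\min\{\delta,\ \delta^2/\sigma\},\qquad\text{with }\psi(\delta)=\delta\text{ if }\sigma=0 .$$

### B. Broadcast Cutting-Plane Algorithm

Let $\epsilon\in(0,1/2]$, and let $c_0,c_1$ be sufficiently large absolute constants. Set

$$L=\Big\lceil c_0\ln\frac{mn}{\lambda\epsilon}\Big\rceil,\qquad\beta=\frac1L,\qquad N=3nL,\qquad R=\Big\lceil\frac{L^2}\lambda\Big\rceil,$$

$$\ell_A=\Big\lceil\frac{200\,n}{m\epsilon(\epsilon+\sigma)}\Big\rceil,\qquad\ell_B=\Big\lceil\frac Lp\Big\rceil,\qquad\ell=\min\{\ell_A,\ell_B\},\qquad\Gamma=\Big\lceil c_1\Big(\ell+\frac{L^3}\lambda\Big)\Big\rceil .$$

The algorithm runs in *mode A* if $\ell=\ell_A$, and in *mode B* otherwise. Besides these parameters and $X$, agent $j$ needs only $d_j$ in mode A, and the probabilities of its own links in mode B. There are $N$ stages of $R$ rounds each, followed by one closing round.

**Rounds.** Agent 1 enters the first round at time 0 and advances after every $\Gamma$ ticks of its clock. Each message carries the round number of its sender. An agent that hears a larger number enters that round and then processes the message.

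**Averaging phase.** Stage $k$ has a query point $x_k$. On entering the stage, agent $j$ sets $z_j=\nabla f_j(x_k)/w_j$. Its first $\ell$ broadcasts in each round are *data packets*, which carry $z_j$. If $j$ has heard $\mu_{ij}$ data packets of that round from $i$, then on leaving the round it updates

$$z_j\leftarrow z_j+\frac\beta{w_j}\sum_ia_{ij}(z_i-z_j),\tag{2}$$

where $a_{ij}=\mu_{ij}/\ell$ in mode A and $a_{ij}=p_{ij}\chi_{\{\mu_{ij}\ge1\}}$ in mode B. After each assignment, every coordinate of $z_j$ is rounded to the nearest multiple of $2^{-L}$ in $[-1,1]$.

**Cutting phase.** Let $y_k$ be the value of $z_1$ at the end of stage $k$. It is attached to all messages of the next round. Starting from $X_1=X$, every agent computes

$$x_k=\text{centroid of }X_k,\qquad X_{k+1}=\{x\in X_k:\ y_k^T(x-x_k)\le0\}.\tag{3}$$

**Output.** In the closing round, each agent finds a probability vector $\gamma$ that minimizes $\max_{x\in X}\sum_k\gamma_k\,y_k^T(x_k-x)$, and outputs

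$$\hat x=\sum_{k=1}^N\gamma_kx_k.\tag{4}$$

An agent that has skipped a round, or has not finished, outputs an arbitrary point of $X$. Each message has $O(nL)$ bits.

## III. PRELIMINARIES

The lemmas of this section are proved in the Appendix.

### A. Silencing an Agent

Let $I$ and $H$ be finite sets. Let $e_{ij}$, for $i\in I$ and $j\in H$, be independent bits with $\mathsf P(e_{ij}=1)=q_{ij}\le1/2$. Think of $e^j=(e_{ij})_{i\in I}$ as the list of senders heard by $j$. A function $\Pi$ of these bits is *rectangular* if every event $\{\Pi=\pi\}$ has the form $\bigcap_j\{e^j\in A_j\}$.

**Lemma 1:** Let $\Pi$ be rectangular and take at most $2^b$ values. Let $P$ be its law, and let $P^i$ be its law given that $e_{ij}=0$ for all $j\in H$. Then, for every $J\subseteq I$,

$$\Big\|\sum_{i\in J}(P^i-P)\Big\|_1\le\Big(2\sum_{i,j}q_{ij}\Big)^{1/2}+17\,b .$$

The event that nobody hears $i$ may be exponentially unlikely. The lemma says that, on average over $i$, a short transcript nevertheless barely reacts to it.

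### B. Agent Disagreements

**Lemma 2:** Let Assumption 1 hold, and let $0<\beta\le1/2$ and $0\le\theta\le1$. Let $z^0,z^1,\dots$ be generated from a fixed $z^0$ by simultaneous updates (2) without rounding. Suppose that the weights are independent across ordered pairs and steps, with $\mathsf E[a_{ij}]=p_{ij}$ and $\mathrm{Var}(a_{ij})\le\theta p_{ij}$. Then, for all $r\ge0$,

(a) $\ \mathsf E[U(z^r)]\le e^{-\beta\lambda r}\,U(z^0)$;

(b) $\ \mathsf E\big[\|S(z^r)-S(z^0)\|^2\big]\le2\beta\theta\,U(z^0)$.

**Lemma 3:** Let Assumption 1 hold. Put $R_0=\lceil64\lambda^{-1}\ln(32m^4)\rceil$ and $\tau_0=R_0\ln(8mR_0)$. After any stopping time, with probability at least $1-2^{-L}$, every agent is reached within time $L\tau_0$ by a chain of successive receptions that starts at agent 1.

### C. Inexact Cutting Planes

**Lemma 4:** Let Assumption 2 hold, and let $\hat x$ be given by (3)–(4) with $N=3nL$. Fix $\kappa>0$ and put $\hat g_k=\kappa y_k$. Suppose that $\|\hat g_k\|\le C$ and $\|\hat g_k-g_k\|\le\delta$ for all $k$, where $g_k$ is a subgradient of $f$ at $x_k$. Then, for every $\epsilon>0$,

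$$f(\hat x)-f^*\le2Ce^{-L}+\frac\epsilon2+\frac{\delta^2}{\epsilon+\sigma}.$$

## IV. LOWER BOUND

In this section, $X$ is the ball of radius $1/2$ centered at the origin. We use the objectives

$$f^\pm(x)=\frac\sigma2\|x\|^2\pm\delta[x]_1 .$$

Say that $x$ has the *wrong sign* for $f^+$ if $[x]_1\ge0$, and for $f^-$ if $[x]_1<0$. The objective is nonnegative at such a point. Its minimum is $-\delta^2/(2\sigma)$ if $\delta\le\sigma/2$, and $\sigma/8-\delta/2\le-\delta/4$ otherwise. Hence, for $f=f^\pm$,

$$f(x)-f^*\ge\psi(\delta)/4\qquad\text{whenever $x$ has the wrong sign.}\tag{5}$$

**Proposition 1:** Suppose that the network contains a set $I$ of $M$ agents (sensors), all of whose neighbors lie in a disjoint set $H$ of $K\ge1$ agents (gateways). Suppose that $d_i\le d$ and $p_{ij}\le\bar p\le1/(10\ln m)$ for all $i\in I$ and $j\in H$. Let $1\le t\le1/(6\bar p)$ satisfy

$$\Delta:=6\sqrt{\frac{dt}M}+136\,\frac{KBt}M\le\frac14 .$$

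Then any broadcast algorithm with accuracy $\epsilon$ in time $t$ under Assumption 2 has

$$\epsilon\ge\frac1{12}\,\psi\Big(\frac1{32\,m\Delta}\Big).$$

*Proof:* *Step 1: the instances.* Let $r=\lfloor1/(4\Delta)\rfloor$, so that $1/(8\Delta)\le r\le M/544$. Put $s_0=\lfloor M/2\rfloor$ and $\alpha=(s_0+r/2)/M\in[0,1]$. For $\xi\in\{0,1\}^I$, define

$$f_i(x)=\frac\sigma2\|x\|^2+\frac{\xi_i-\alpha}2\,[x]_1\quad(i\in I),\qquad f_i(x)=\frac\sigma2\|x\|^2\quad(i\notin I).$$

These functions satisfy Assumption 2. With $\delta=r/(4m)$, we have $f=f^-$ when $\xi$ has $s_0$ ones, and $f=f^+$ when it has $s_0+r$ ones.

*Step 2: conditioning.* Let $\nu_i$ be the number of ticks of agent $i$ in $[0,t]$. Given the tick times, gateway $j$ hears sensor $i$ at least once with probability

$$q_{ij}=1-(1-p_{ij})^{\nu_i}\le\nu_ip_{ij}.$$

Generate the set of broadcasts of $i$ heard by $j$ as follows. Draw a bit $e_{ij}$ with mean $q_{ij}$. If $q_{ij}>0$, draw independently a set $\Sigma_{ij}$ from the law of the heard set conditioned on being nonempty. The heard set is $\Sigma_{ij}$ if $e_{ij}=1$, and is empty otherwise.

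Let $\omega$ consist of all tick times, all sets $\Sigma_{ij}$, the outcomes of all broadcasts by agents outside $I$, and the randomness of the algorithm. The law of $\omega$ does not depend on $\xi$. Given $\omega$, the bits $e_{ij}$ are independent with means $q_{ij}$.

Call $\omega$ *regular* if $\nu_i\le1/(2\bar p)$ for every sensor. In that case all $q_{ij}\le1/2$. Markov's inequality for $e^{\nu_i}$ gives

$$\mathsf P\big(\nu_i>1/(2\bar p)\big)\le e^{(e-1)t-1/(2\bar p)}\le e^{-1/(5\bar p)}\le m^{-2}.$$

So $\omega$ is regular with probability at least $1-1/m$.

*Step 3: the transcript is rectangular.* Fix $\xi$ and a regular $\omega$. Let $\Pi$ list the messages broadcast by the gateways in $[0,t]$, followed by one bit saying whether the output of a fixed gateway has $[x]_1\ge0$. It takes at most $2^b$ values, where $b=1+B\sum_{j\in H}\nu_j$.

No agent outside $H$ ever hears a sensor. By induction over the ticks, each message of such an agent is determined by the earlier entries of $\Pi$. Therefore each entry produced by gateway $j$ is a function of the earlier entries and of $e^j$. The order of the speakers is fixed by $\omega$, so $\Pi$ is rectangular.

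Let $P_\xi$ and $P_\xi^i$ be the laws in Lemma 1. If nobody hears sensor $i$, its function has no effect on $\Pi$. Hence

$$P_\xi^i\ \text{ does not depend on }\xi_i.\tag{6}$$

*Step 4: changing one sensor.* Let $Q_s$ be the average of $P_\xi$ over all $\xi$ with $s$ ones, and let $s_0\le s<s_0+r$. Draw $\xi$ uniformly among the vectors with $s$ ones, draw $i$ uniformly among its zeros, and obtain $\xi'$ by changing $\xi_i$ to 1. Then $\xi'$ is uniform among the vectors with $s+1$ ones, and given $\xi'$, the index $i$ is uniform among its ones. By (6), the averages of $P_\xi^i$ and $P_{\xi'}^i$ are the same law $Z$.

Put $F=(2\sum_{i,j}q_{ij})^{1/2}+17b$. Apply Lemma 1 to the set of zeros of $\xi$ and to the set of ones of $\xi'$, and average. This gives

$$\|Z-Q_s\|_1\le\frac F{M-s},\qquad\|Z-Q_{s+1}\|_1\le\frac F{s+1}.$$

Both denominators are at least $M/4$. Summing over $s$, we obtain

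$$\tfrac12\|Q_{s_0+r}-Q_{s_0}\|_1\le4rF/M.\tag{7}$$

*Step 5: testing.* We have $\mathsf E[\sum_{i,j}q_{ij}]\le Mdt$ and $\mathsf E[b]=1+KBt\le2KBt$. By Jensen's inequality, $4\,\mathsf E[F]/M\le\Delta$.

Now average (7) over $\omega$. The laws of the last bit of $\Pi$, for a uniform $\xi$ with $s_0$ ones and with $s_0+r$ ones, have total variation distance at most

$$r\Delta+\frac1m\le\frac14+\frac1{544}<\frac13 .$$

The two probabilities of a wrong sign therefore add up to at least $2/3$. So for some fixed $\xi$, the output has the wrong sign with probability at least $1/3$. The claim follows from (5) and $\delta\ge1/(32m\Delta)$. ∎

The proof limits only the messages of the gateways. Sensors may transmit their entire functions, the gateways may hear each other perfectly, and the rest of the network is arbitrary. For $n=1$ and $\sigma=1$, the instances are averaging problems.

## V. UPPER BOUND AND OPTIMAL TIME

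**Proposition 2:** Under Assumptions 1 and 2, the algorithm of Section II-B has accuracy $\epsilon$ in time

$$T=O\Big(\frac{nL^6}{\lambda^2}+\frac{nL^3}\lambda\min\Big\{\frac n{m\epsilon(\epsilon+\sigma)},\ \frac Lp\Big\}\Big).$$

*Proof:* Take $T=2((NR+1)\Gamma+L)$, which has the stated order. Call a quantity *negligible* if it is at most $2^{-L}$ times a fixed polynomial in $m,n,1/\lambda,L$. For large $c_0$, each negligible quantity below is at most $\epsilon^2/8$.

*Step 1: timing.* For a Poisson variable $Y$ with mean $\tau$, Markov's inequality for $e^{\pm Y}$ gives

$$\mathsf P(Y\ge2\tau+L)\le e^{-L},\qquad\mathsf P(Y<a)\le e^{-L}\ \text{ if }\tau\ge2(a+L).\tag{8}$$

Let $\tau_1=L\tau_0=O(L^3/\lambda)$ and $\tau_2=2(\ell+L)$. Choose $c_1$ so that $\Gamma\ge2(\tau_1+\tau_2)+L$. By Lemma 3, (8) and a union bound, the following hold in every round, except with negligible probability:

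- all agents are reached from agent 1 within time $\tau_1$ of the start of the round;
- every agent ticks at least $\ell$ times in the next $\tau_2$ time units;
- agent 1 ticks fewer than $\Gamma$ times during these two intervals.

With the same exception, agent 1 ticks at least $(NR+1)\Gamma$ times by time $T$. On these events no agent skips a round, all data packets of a round are sent before the next round starts, and all agents finish by time $T$.

*Step 2: the nominal execution.* Whether a broadcast is a data packet is decided before its link outcomes are drawn. We may therefore draw the outcomes of data packets in advance, in an independent table indexed by sender, round and packet number. This table defines a *nominal* execution, in which all agents perform all rounds in step. On the events of Step 1, the actual and nominal outputs coincide. In the nominal execution, $x_k$ is independent of the outcomes in stage $k$.

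In mode A, the weights $a_{ij}\in[0,1]$ are independent, with mean $p_{ij}$ and variance at most $p_{ij}/\ell$. Convexity gives $\mathsf E[e^{a_{ij}}]\le e^{2p_{ij}}$. Since $L\ge2$,

$$\mathsf P\Big(\sum_ia_{ij}>Lw_j\Big)\le e^{2d_j-Lw_j}\le e^{-L}.$$

In mode B, $\mathsf P(a_{ij}\ne p_{ij})\le(1-p)^\ell\le e^{-L}$. Let $G$ be the event that the events of Step 1 occur and that, in every round, $\sum_ia_{ij}\le Lw_j$ for all $j$ (mode A) or $a_{ij}=p_{ij}$ for all $i,j$ (mode B). Then $\mathsf P(G^c)$ is negligible. On $G$, every update (2) is a convex combination.

*Step 3: the subgradient estimates.* Let $g_k=\frac1m\sum_j\nabla f_j(x_k)$. Let $\tilde z^r$ be the unrounded iteration (2) started from $\tilde z_j^0=\nabla f_j(x_k)/w_j$. In mode A it uses the weights of stage $k$, and we put $\theta=1/\ell$. In mode B it uses the weights $p_{ij}$, and we put $\theta=0$. We have

$$S(\tilde z^0)=mg_k,\qquad U(\tilde z^0)\le\sum_jw_j\|\tilde z_j^0\|^2\le m .$$

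Put $\tilde g_k=(W/m)\tilde z_1^R$. Since $\|Wz_1-S(z)\|^2\le m^4U(z)$ and $\beta\lambda R\ge L$, Lemma 2 applied conditionally on $x_k$ gives

$$\mathsf E\big[\|\tilde g_k-g_k\|^2\big]\le\frac{4\beta\theta}m+2m^3e^{-L}.$$

Put $\hat g_k=(W/m)y_k$, so that $\|\hat g_k\|\le m\sqrt n$. Convex combinations do not increase the largest coordinate error. Hence, on $G$, the distance $\|\hat g_k-\tilde g_k\|$ is at most $m\sqrt n\,(R+1)2^{-L}$, which is negligible.

Let $\delta=\max_k\|\hat g_k-g_k\|$. Bounding the maximum of the squares by their sum, and using $N\beta=3n$ and $\theta\le1/\ell_A$, we obtain

$$\mathsf E[\delta^2\chi_G]\le\frac{24\,n\theta}m+\frac{\epsilon^2}8\le\frac{\epsilon(\epsilon+\sigma)}4 .$$

*Step 4: the error.* Any point of $X$ has error at most 1. By Lemma 4 with $\kappa=W/m$,

$$\mathsf E[f(\hat x^j)]-f^*\le\mathsf P(G^c)+2m\sqrt n\,e^{-L}+\frac\epsilon2+\frac\epsilon4\le\epsilon.\qquad∎$$

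We now state the main result. Let $T^*$ be the infimum of the times $t$ such that, for every network satisfying Assumption 1 and every set $X$ satisfying Assumption 2, some broadcast algorithm has accuracy $\epsilon$ in time $t$.

**Proposition 3:** Fix $n\ge1$ and $\lambda\in(0,1/2]$. There is a constant $c=c(n,\lambda)$ with the following property. Let $m\ge2$, $\sigma\in[0,1]$, $p\in(0,1]$, $0<\epsilon\le10^{-3}$ and $B\ge c\ln(m/\epsilon)$. Suppose that either

(i) $\ m\ge B^2/p^3$, or

(ii) $\ m\ge B/p^2$ and $\epsilon\le10^{-3}/m^2$.

Then

$$\frac\Phi{c\ln m}\le T^*\le c\,\Phi\ln^6\frac m\epsilon,\qquad\text{where}\quad\Phi=1+\min\Big\{\frac1{m\epsilon(\epsilon+\sigma)},\ \frac1p\Big\}.$$

*Proof:* The upper bound follows from Proposition 2.

For the lower bound, let $X$ be the ball of Section IV. Take the complete bipartite network with $K=\lceil1/p\rceil$ gateways, $M=m-K$ sensors, and probability $p$ on every link. In both cases $m\ge B/p^2\ge4/p$, so $M\ge m/2\ge K$. Sensors have expected degree $d=Kp\in[1,2]$, and gateways have expected degree $d'=Mp\ge1$.

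The nonzero eigenvalues of the form $D$ relative to $\sum_jw_jz_j^2$ lie among $d/(1+d)$, $d'/(1+d')$ and their sum. The eigenvectors are, respectively, the zero-sum vectors on the sensors, the zero-sum vectors on the gateways, and a vector that is constant on each side. So Assumption 1 holds with gap $1/2$.

Suppose that an algorithm has accuracy $\epsilon$ in time $t$ on this network. We first show that $t>1$. Give one sensor the function $\frac\sigma2\|x\|^2$, and give all other agents $\frac\sigma2\|x\|^2\pm\frac12[x]_1$ with a common sign. Then $f=f^\pm$ with $\delta\ge1/4$. If $t\le1$, that sensor hears nothing with probability at least $e^{-2}$. For one of the two signs, its output then has the wrong sign with probability at least $e^{-2}/2$. By (5), its expected error is at least $e^{-2}/128>10^{-3}$, a contradiction.

The lower bound now follows if $p>1/(10\ln m)$, since then $\Phi\le1+10\ln m$. It also follows if $t\ge10^{-4}/p$. In the remaining case, $t/m$ and $Bt/(pm)$ are both at most $10^{-4}$. Proposition 1 applies with $\bar p=p$ and

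$$\Delta\le12\sqrt{\frac tm}+544\,\frac{Bt}{pm}\le\frac14 .$$

It gives $\epsilon\ge\psi(1/(8m))/12\ge1/(768m^2)$, which is impossible under (ii).

Under (i), we have $Bt/(pm)\le\sqrt{t/m}$, because $t\le1/p$. Thus $\Delta\le556\sqrt{t/m}$, and Proposition 1 gives $\epsilon\ge c'\psi(1/\sqrt{mt})$ for an absolute constant $c'\in(0,1)$. By the definition of $\psi$,

$$\frac1{mt}\le\max\Big\{\frac{\epsilon^2}{c'^2},\ \frac{\sigma\epsilon}{c'}\Big\}\le\frac{\epsilon(\epsilon+\sigma)}{c'^2}.$$

Together with $t>1$, this proves the lower bound. ∎

We can now measure the value of replies. Suppose that an agent that hears a data packet returns its own $z_j$ over the same link, as in bidirectional gossip [19]. Take $\ell=1$ and $a_{ij}=a_{ji}=(\mu_{ij}+\mu_{ji})/2$. The unrounded update (2) then conserves $S(z)$ exactly. Lemma 2(a) and the tail bound in Step 2 of Proposition 2 still hold, since they use independence only among the weights of one receiver. The same proof therefore gives time $O(nL^6/\lambda^2)$ for every $p$.

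In contrast, take $p=\sqrt{B/m}$ and $\epsilon=10^{-3}/m^2$ in Proposition 3(ii). Without replies, the time on the bipartite network is at least of order $\sqrt{m/B}/\ln m$. For messages of logarithmic length, the gap between the two models is exponential.

## VI. CONCLUSIONS

We have determined the worst-case time of convex optimization in the broadcast model of [16], up to logarithmic factors, for fixed dimension, constant spectral gap and $m\ge B^2/p^3$. Giving up replies costs only logarithmic factors as long as $\epsilon(\epsilon+\sigma)\ge1/m$. For higher accuracy on the worst network, an algorithm must accept the stochastic rates [18] or wait for individual links.

Three questions are not settled here. The lower bound uses networks with few gateways, and does not cover a complete graph of equally weak links. For $B/p^2\le m<B^2/p^3$, we have matched the bounds at high accuracy but not at every accuracy. Finally, we have not optimized the dependence on $n$ and $\lambda$, or the local computation.

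## APPENDIX

*Proof:* **Lemma 1.** The vectors $e^j$ are independent and $\Pi$ is rectangular, so they remain independent given $\Pi$. Define

$$u_{ij}=\frac{\mathsf P(e_{ij}=0\mid\Pi)}{1-q_{ij}}-1,\qquad u_i=\sum_ju_{ij},\qquad v_i=\sum_ju_{ij}^2 .$$

By Bayes' rule and conditional independence, the density of $P^i$ with respect to $P$ is $\prod_j(1+u_{ij})$. Write it as $1+u_i+\rho_i$. Then

$$\Big\|\sum_{i\in J}(P^i-P)\Big\|_1\le\mathsf E\Big|\sum_{i\in J}u_i\Big|+\sum_{i\in I}\mathsf E|\rho_i|.\tag{9}$$

The sum $\sum_{i\in J}u_i$ is the conditional expectation, given $\Pi$, of $\sum_{i\in J}\sum_j(q_{ij}-e_{ij})/(1-q_{ij})$. These terms are independent and centered, with variances $q_{ij}/(1-q_{ij})\le2q_{ij}$. So the first term on the right of (9) is at most $(2\sum_{i,j}q_{ij})^{1/2}$.

For the second term, we claim that

$$\rho_i\ge-5v_i-u_i^2.\tag{10}$$

If $v_i\le1/4$, then every $u_{ij}\ge-1/2$. Since $\ln(1+u)\ge u-u^2$ for $u\ge-1/2$, the density is at least $e^{u_i-v_i}\ge1+u_i-v_i$, and (10) holds. If $v_i>1/4$, we use only that the density is nonnegative:

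$$\rho_i\ge-1-u_i\ge-\tfrac54-u_i^2\ge-5v_i-u_i^2 .$$

Next, $\mathsf E[u_{ij}]=0$. For $j\ne l$, conditional independence gives

$$\mathsf E[(1+u_{ij})(1+u_{il})]=\frac{\mathsf P(e_{ij}=e_{il}=0)}{(1-q_{ij})(1-q_{il})}=1 .$$

Hence $\mathsf E[u_{ij}u_{il}]=0$ and $\mathsf E[u_i^2]=\mathsf E[v_i]$. The density has mean 1, so $\mathsf E[\rho_i]=0$. By (10),

$$\mathsf E|\rho_i|=2\,\mathsf E[\max\{-\rho_i,0\}]\le12\,\mathsf E[v_i].$$

Pinsker's inequality and $1-q_{ij}\ge1/2$ give $\mathsf E[u_{ij}^2]\le2\,\mathsf I(e_{ij};\Pi)$. The bits are independent, so

$$\sum_{i,j}\mathsf I(e_{ij};\Pi)\le\mathsf I\big((e_{ij})_{i,j};\Pi\big)\le b\ln2 .$$

The second term on the right of (9) is therefore at most $24\,b\ln2\le17b$. ∎

*Proof:* **Lemma 2.** We follow the approach of [8]. Consider one step from a given $z$ to $z^+$. Put $\bar z=S(z)/W$ and $\zeta_j=\sum_ia_{ij}(z_i-z_j)$. The weighted mean minimizes the weighted sum of squared deviations, so

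$$U(z^+)\le\sum_jw_j\|z_j^+-\bar z\|^2=U(z)+2\beta\sum_j(z_j-\bar z)^T\zeta_j+\beta^2\sum_j\frac{\|\zeta_j\|^2}{w_j}.$$

Since $p_{ij}=p_{ji}$, the middle term has expectation $-2\beta D(z)$. Bounding the mean of $\zeta_j$ by the Cauchy–Schwarz inequality, and its variance by independence, we get

$$\mathsf E\big[\|\zeta_j\|^2\big]\le(d_j+\theta)\sum_ip_{ij}\|z_i-z_j\|^2 .$$

As $d_j+\theta\le w_j$, the last term has expectation at most $2\beta^2D(z)$. With $\beta\le1/2$, it follows that

$$\mathsf E[U(z^+)]\le U(z)-\beta D(z).\tag{11}$$

Assumption 1 now gives (a).

The increment $S(z^+)-S(z)=\beta\sum_{i,j}a_{ij}(z_i-z_j)$ has mean zero by symmetry, and second moment at most $2\beta^2\theta D(z)$. Summing (11) over the steps gives $\sum_r\mathsf E[D(z^r)]\le U(z^0)/\beta$. Orthogonality of martingale increments gives (b). ∎

*Proof:* **Lemma 3.** By the strong Markov property, it suffices to show that all agents are reached within time $\tau_0$ with probability at least $1/2$.

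Divide this time into $R_0$ windows of length $\ln(8mR_0)$. With probability at least $7/8$, every agent ticks in every window. Condition on such tick times. In each window, let $a_{ij}$ indicate that $j$ hears the first broadcast of $i$.

For the analysis only, run (2) with these weights and with $\beta=1/64$, starting from $z_1=1/w_1$ and $z_j=0$ for $j\ne1$. Initially $S=1$ and $U\le1$. Apply Lemma 2 with $\theta=1$, together with Markov's inequality. After $R_0$ steps, each of the events $S<1/2$ and $U\ge1/(4m^4)$ has probability at most $1/8$.

If neither occurs, then $S/W\ge1/(2m^2)>|z_j-S/W|$ for all $j$, so every $z_j$ is positive. A value can become nonzero only through a chain of receptions from agent 1. The total failure probability is at most $3/8$. ∎

*Proof:* **Lemma 4.** Replacing $y_k$ by $\hat g_k$ changes neither (3) nor the set of optimal vectors $\gamma$. The function $\phi(x)=\min_k\hat g_k^T(x_k-x)$ is concave and at least $-C$ on $X$. Let $v$ be its maximum over $X$, attained at $x^\circ$. By the minimax theorem,

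$$\max_{x\in X}\sum_k\gamma_k\,\hat g_k^T(x_k-x)=v.\tag{12}$$

We claim that $v\le2Ce^{-L}$. We may assume that $v>0$, so that no $\hat g_k$ is zero. Put $\alpha=v/(v+C)$. By concavity, $\phi\ge0$ on $(1-\alpha)x^\circ+\alpha X$, so this set lies in $X_{N+1}$.

By Grünbaum's theorem [10], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Hence $\alpha^n\le(1-1/e)^{3nL}\le e^{-nL}$. This gives $v=\alpha C/(1-\alpha)\le2Ce^{-L}$.

Let $x^*$ be optimal, and put $r_k=\|x_k-x^*\|\le1$. By Assumption 2,

$$f(x_k)-f^*\le g_k^T(x_k-x^*)-\frac\sigma2r_k^2\le\hat g_k^T(x_k-x^*)+\delta r_k-\frac\sigma2r_k^2 .$$

Since $\delta r_k\le\frac{\epsilon+\sigma}2r_k^2+\frac{\delta^2}{2(\epsilon+\sigma)}$, the last two terms add up to at most $\epsilon/2+\delta^2/(\epsilon+\sigma)$. Average with the weights $\gamma_k$, and use (12) and the convexity of $f$. ∎
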